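# One Hidden Layer Suffices: Optimal Hardness of Approximately Counting Linear Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear regions of a ReLU network with one hidden layer are usually identified with the cells of a hyperplane arrangement. We show that, for two standard definitions of a region, this picture hides the complexity of counting them. A network with $n$ inputs and $s$ hidden neurons has at most $(s+1)^n$ regions. For every $\varepsilon>0$, we prove that it is PSPACE-hard to distinguish one-hidden-layer networks with at most $s^{\varepsilon n}$ closed connected regions from those with at least $s^{(1-\varepsilon)n}$. For the number of distinct affine pieces, the same gap is NP-hard. On the unit cube, it is NP-hard for all six common definitions, even for convex networks with slightly perturbed weights. No hardness of approximation was previously known for one hidden layer. The results answer questions of Stargalla, Hertrich, and Reichman. In particular, counting closed connected regions is not in #P unless the polynomial hierarchy collapses.

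## 1 Introduction

A ReLU network computes a continuous piecewise linear (CPWL) function, and the number of linear regions of this function is widely used to quantify its expressivity [17]. Stargalla, Hertrich, and Reichman [21] studied how hard this number is to compute. They identified six inequivalent definitions in the literature and proved that exact counting is #P-hard for all of them, already with one hidden layer. For four of the definitions, they also proved that approximate counting is NP-hard from two hidden layers on.

They left two questions about one hidden layer open. Is approximate counting hard as well? And does exact counting belong to #P for *closed connected regions*, the definition used in [1, 17], and for *affine regions*, the definition used in [11, 12]? The first question matters in practice, because networks are compared by the order of magnitude of their region counts.

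There is a reason to expect one hidden layer to be easier. The known reductions use a later layer to erase all regions unless a formula is satisfiable. With a single layer, a breakpoint extends along an entire hyperplane and cannot be erased locally. Indeed, one can decide in polynomial time whether such a network has more than one region [21].

We show that erasing regions is unnecessary. One hidden layer can make exponentially many cells *merge*, and whether they do can depend on an arbitrary polynomial-space computation.

### 1.1 Our Contributions

We call a network *shallow* if it has one hidden layer. We write $n$ for its input dimension and $s$ for its number of hidden neurons. Our results concern the *gap problem* of distinguishing at most $s^{\varepsilon n}$ regions from at least $s^{(1-\varepsilon)n}$. Since a shallow network has between $1$ and $(s+1)^n$ regions, the exponents in this gap are optimal.

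**Closed connected regions.** Our main result is that the gap problem is PSPACE-hard for shallow networks (Theorem 4.4). We give a matching polynomial-space algorithm for exact counting at any depth (Theorem 7.1). It follows that counting is not in #P unless PSPACE = AM. We also show that the $s^{O(n)}$ time needed to enumerate all cells is essentially optimal under the Exponential Time Hypothesis, even for the gap problem (Theorem 4.6).

**Affine regions.** For this definition, the gap problem is NP-hard for shallow networks (Theorem 5.2). Exact counting is in SpanP, and every SpanP function is a fixed linear combination of two such counts (Theorem 5.3). Hence, membership in #P would imply NP ⊆ SPP.

**Bounded domains.** Experiments typically count the regions that meet a box [19, 20]. In this setting, the gap problem is NP-hard for shallow networks under all six definitions (Theorem 6.1). This holds with positive output weights and survives inverse-polynomial perturbations of all parameters. As a corollary, we obtain the same gap on $\mathbb R^n$ for two hidden layers and all six definitions.

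The following table summarizes the situation for one hidden layer. The definitions are recalled in Section 3.

| Definition | Exact count on $\mathbb R^n$ | Gap on $\mathbb R^n$ | Gap on $[0,1]^n$ |
|---|---|---|---|
| 1–4 | #P-complete [21] | not addressed here | **NP-hard** |
| 5 (closed connected) | **PSPACE-complete** | **PSPACE-hard** | **NP-hard** |
| 6 (affine) | **SpanP-complete** in the sense of Theorem 5.3 | **NP-hard** | **NP-hard** |

### 1.2 Related work

The closest work is [21], which builds on hardness results of Linial [16] for hyperplane arrangements and of Wang [22] for networks of logarithmic depth. For Definitions 3–6, it proves NP-hardness of approximation within a factor of $2^{n^{1-\varepsilon}}$ with two hidden layers, and of $2^n$ with three. It gives no such result for Definitions 1 and 2, and its polynomial-space algorithms cover Definitions 1, 2, and 6.

Froese, Grillo, Hertrich, and Stargalla [7] prove parameterized hardness of network verification. As noted in [21], this carries over to region counting with two or more hidden layers. Our use of one coordinate per clique vertex in Theorem 4.6 is in the spirit of their reduction. Bournez et al. [4] study related decision and counting problems for deep and narrow networks.

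Zanotti [23] observed that a closed connected region can consist of full-dimensional parts joined by lower-dimensional ones. The function $p$ in Lemma 4.3 extends a two-dimensional example from [21], in which two zero cells of a shallow network touch in a point. Encoding clauses by neurons goes back to Katz et al. [13]; see also [18]. The random linear combinations in Lemma 5.1 are a standard device in hardness proofs for linear systems; see, for example, [10].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\sigma(t)=\max(0,t)$. We abbreviate $\{x: f(x)\le g(x)\}$ by $\{f\le g\}$, and similarly for other relations.

**ReLU networks.** A shallow network $N$ computes a function
$$f_N(x)=a_0+\sum_{i=1}^s a_i\,\sigma(\ell_i(x)),$$
where the *preactivations* $\ell_i:\mathbb R^n\to\mathbb R$ are affine. All parameters are rational, and $\langle N\rangle$ is the encoding size. Neuron $i$ is *convex* if $a_i>0$ and *concave* if $a_i<0$. Deeper networks alternate affine maps and coordinatewise applications of $\sigma$.

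The *activation pattern* at $x$ is the set of neurons with positive preactivation. A *piece* of a CPWL function $f$ is an affine function that agrees with $f$ on a nonempty open set. A compactly supported univariate CPWL function is computed by a shallow network with one neuron per breakpoint.

**Computational complexity.** We refer to [2] for standard complexity classes. A function is in SpanP if it counts the distinct outputs on the accepting paths of a nondeterministic polynomial-time machine [15]. A language is in SPP if its characteristic function is a difference of two #P functions [6]. We use the following known results.

- **(F1)** Given a 3-CNF formula and two solutions, it is PSPACE-complete to decide whether they are *connected*, that is, joined by a sequence of solutions in which consecutive ones differ in one variable [9].
- **(F2)** There are a constant $\gamma>0$ and a polynomial-time map from 3-CNF formulas to formulas with three distinct variables per clause that has the following property. Satisfiable formulas stay satisfiable. For unsatisfiable ones, every assignment violates at least a $\gamma$-fraction of the new clauses [3].
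- **(F3)** Deciding whether a graph on $V$ vertices has a clique of size $d$ is W[1]-hard with respect to $d$. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $\chi(d)V^{o(d)}$ for any computable $\chi$ [5].
- **(F4)** Counting the assignments to the first $p$ variables of a 3-CNF formula that extend to a solution is SpanP-complete under parsimonious reductions [15].

Asymptotic notation in the reductions refers to a parameter $k\to\infty$, with $\varepsilon$ and $r$ fixed. We write $k_0$ for a sufficiently large constant that depends only on these fixed values.

## 3 Definitions of linear regions

We keep the numbering of [21]. A set is *full-dimensional* if it has nonempty interior, and maximality refers to inclusion.

1. An *activation region* is the set of all inputs with a given activation pattern, provided that it is nonempty.
2. A *proper activation region* is a full-dimensional activation region.
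3. The number of *convex regions* is the least number of full-dimensional polyhedra in a polyhedral complex that covers $\mathbb R^n$ and on whose polyhedra $f_N$ is affine.
4. An *open connected region* is a maximal open connected set on which $f_N$ is affine.
5. A *closed connected region* is a maximal full-dimensional connected set on which $f_N$ is affine.
6. An *affine region* is a maximal full-dimensional set on which $f_N$ is affine.

Thus, the affine regions are the sets $\{f_N=g\}$ for the pieces $g$ of $f_N$. The closed connected regions are the full-dimensional connected components of these sets.

Let $R_1,\dots,R_6$ denote the six counts. They satisfy $R_6\le R_5\le\dots\le R_1$ [21]. For shallow networks, we also have
$$R_1\le\sum_{j=0}^n\binom sj\le (s+1)^n. \tag{1}$$
To see this, pick one input for each pattern and lower all biases slightly. The chosen inputs then lie in distinct cells of an arrangement of at most $s$ hyperplanes, so Zaslavsky's bound [24] applies.

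For a fixed $\varepsilon\in(0,1/2)$ and a specified definition, we consider the following promise problem.

> **$\varepsilon$-REGION-GAP**
>
> **Input:** A ReLU network with $n$ inputs and $s\ge2$ hidden neurons whose number $R$ of regions satisfies $R\le s^{\varepsilon n}$ or $R\ge s^{(1-\varepsilon)n}$.
>
> **Question:** Is $R\ge s^{(1-\varepsilon)n}$?

An algorithm that always returns a number in $[\rho R,R]$, with $\rho>s^{-(1-2\varepsilon)n}$, solves this problem. For shallow networks, returning $1$ already achieves $\rho=(s+1)^{-n}$.

## 4 Counting regions: closed connected regions

**Proof idea.** Adding a neuron $\sigma(z)$ in a new variable turns the components of $\{f\le g\}$ into components of a set on which the network is affine. We also add a function of further variables that has exponentially many wells, separated by walls of height one. Over a component of $\{f\le g\}$ on which $f=g$, the wells stay separate. If $f$ drops to $g-1$ anywhere in the component, they all merge.

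It then remains to construct $f$ such that this drop occurs in every relevant component, with one possible exception. The exceptional component follows the solution graph of a formula.

### 4.1 Basins

A *basin* of a CPWL function $f$ is a pair $(g,C)$, where $g$ is affine and $C$ is a connected component of $\{f\le g\}$ that contains a nonempty open set on which $f=g$. The basin is *flat* if $f=g$ on all of $C$. It is *deep* if $f(x)\le g(x)-1$ for some $x\in C$.

Suppose that $f$ is computed by a shallow network with $d$ inputs and $s_0$ neurons. Every basin $(g,C)$ contains a proper activation region with piece $g$, and this region determines the basin. By (1), there are at most $(s_0+1)^d$ basins.

For an integer $T\ge1$, define
$$\varphi(y)=\sum_{j=1}^T\max(0,\,1-|y-3j|).$$
This function takes values in $[0,1]$ and is computed by $3T$ neurons. Its zero set consists of $T+1$ disjoint closed intervals of positive length. Its pieces are $0$ and the functions $1\pm(y-3j)$.

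**Lemma 4.1.** *Let $f:\mathbb R^d\to\mathbb R$ be a CPWL function with $b$ basins, of which $b_0$ are flat and all others are deep. For $k\ge1$, let*
$$F(x,y,z)=f(x)+\sum_{i=1}^k\varphi(y_i)+\sigma(z).$$
*Then*
$$2b_0(T+1)^k\;\le\; R_5(F)\;\le\; 2b_0(T+1)^k+20\,kT\,3^k\,b .$$

*Proof.* Write $\Phi(y)=\sum_i\varphi(y_i)$ and $h(x,y)=f(x)+\Phi(y)$. We first show that $R_5(F)$ is twice the number of basins of $h$.

The pieces of $F$ are the functions $G$ and $G+z$, where $G$ is a piece of $h$. We have
$$F-G=h-G+\sigma(z),\qquad F-(G+z)=h-G+\sigma(-z),$$
so by symmetry it suffices to consider $G$. The set $\{F=G\}$ is the graph $z=G-h$ over $\{h\le G\}$, with a ray $z\le0$ attached at each point where $h=G$. Its components therefore correspond bijectively to those of $\{h\le G\}$. The graph is closed and nowhere dense. Hence, a component is full-dimensional exactly when its projection contains a nonempty open set on which $h=G$. This proves the claim.

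We now count the basins of $h$. Every piece of $h$ has the form $G=g(x)+u^\top y+c$. Here $g$ is a piece of $f$, $u\in\{-1,0,1\}^k$, and $c$ is an integer with $|c|\le4kT$.

Suppose that $u_i\ne0$ for some $i$. Since $\varphi$ is 1-Lipschitz and takes values in $[0,1]$, moving a distance $t$ in direction $u_ie_i$ never increases $h-G$ and decreases it by at least $t-1$. We can thus move any two points of $\{h\le G\}$ in this direction, within the set, until the segment between them lies in the set. So $\{h\le G\}$ is connected, and $G$ contributes exactly one basin. As $f$ has at most $b$ pieces, there are at most $9kT3^kb$ such pieces $G$.

Suppose that $u=0$. Then $c=0$, and $\{h\le G\}\subseteq\{f\le g\}\times\mathbb R^k$. If $h=G$ on an open box $U\times U'$, then $\Phi$ is constant on $U'$. It follows that $\Phi=0$ on $U'$ and $f=g$ on $U$. The basins with piece $G$ are therefore the components of $\{h\le G\}$ that contain a set $C\times W$, where $(g,C)$ is a basin of $f$ and $W$ is one of the $(T+1)^k$ boxes forming $\{\Phi=0\}$. Different sets $C$ give different components.

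If $(g,C)$ is flat, the part of $\{h\le G\}$ over $C$ equals $C\times\{\Phi=0\}$. This gives $(T+1)^k$ basins.

If $(g,C)$ is deep, choose $x\in C$ with $f(x)\le g(x)-1$. Then $\{h\le G\}$ contains $\{x\}\times\{\Phi\le1\}$. Within $\{\Phi\le1\}$, any two boxes $W$ can be joined by changing one coordinate at a time. This gives a single basin.

In total, $h$ has between $b_0(T+1)^k$ and $b_0(T+1)^k+b+9kT3^kb$ basins. ∎

To apply Lemma 4.1, we must control all basins of $f$, including those whose pieces are unrelated to the encoded instance. The next lemma does this.

A *chamber* of a shallow network is the closure of a cell of the arrangement formed by the hyperplanes of its *convex* neurons. A chamber is *cut* if, for some concave neuron $a\,\sigma(\ell)$, the function $|a|\ell$ takes both a value $\ge1$ and a value $\le-1$ on it. A basin $(g,C)$ *originates* in a chamber $B$ if $f=g$ on a nonempty open subset of $B\cap C$. Every basin originates in some chamber.

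**Lemma 4.2.** *Every basin that originates in a cut chamber is deep.*

*Proof.* Let $f=g$ on a nonempty open set $U\subseteq B\cap C$. After shrinking $U$, the activation pattern is constant on it. The convex neurons are affine on $B$, and $\sigma(t)-t=\sigma(-t)$. Hence, on $B$,
$$g-f=\sum_{i\text{ concave}}|a_i|\,\sigma(\pm\ell_i),$$
with the minus sign exactly for the neurons that are active on $U$. This sum is nonnegative and $B$ is connected, so $B\subseteq C$. If $B$ is cut, one summand is at least $1$ somewhere on $B$. ∎

### 4.2 Hardness of approximate counting

**Lemma 4.3.** *Given a 3-CNF formula $\psi$ and two distinct solutions, one can construct in polynomial time a shallow network all of whose basins are flat or deep. It has no flat basin if the solutions are connected, and exactly one otherwise.*

*Proof.* Let $\psi$ have variables $x_1,\dots,x_q$ and $m\ge1$ clauses. After negating variables, we may assume that the solutions are $0$ and $\beta\neq0$. We add a coordinate $x_0$ and set
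$$d=q+1,\qquad \theta=\frac1{2d},\qquad P=[-\theta,0]^d,\qquad Q=[0,1]^d .$$
The two cubes meet only in the origin. The solution graph will be drawn in $Q$, while $P$ supplies the open set required of a basin.

*Encoding the formula.* For $I\subseteq[q]$ and a nonzero $v\in\{0,1\}^I$, let
$$\ell_{I,v}(x)=x_0-\sum_{i\in I:\,v_i=0}x_i-\sum_{i\in I:\,v_i=1}(1-x_i).$$
At a vertex of $Q$, this equals $1$ minus the Hamming distance between $(x_0,x_I)$ and $(1,v)$. So $\sigma(\ell_{I,v})$ is the indicator of $(x_0,x_I)=(1,v)$ on the vertices, and it is affine along every edge of $Q$. Since $v\ne0$, we have $\ell_{I,v}\le d\theta-1<0$ on $P$.

For a clause $K$, let $I_K$ index its variables, and let $A_K\subseteq\{0,1\}^{I_K}$ be the set of its nonzero satisfying assignments. With $|v|$ denoting the number of ones in $v$, define
$$c(x)=\sum_{K}\Big(\sum_{i\in I_K}\sigma(x_i)-\sum_{v\in A_K}|v|\,\sigma(\ell_{I_K,v}(x))\Big).$$
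This function vanishes on $P$, is concave on $Q$, and is affine along the edges of $Q$. It is $13m$-Lipschitz in the $1$-norm, since $\sum_{v\in A_K}|v|\le12$.

At a vertex $x$ of $Q$, the summand of $K$ is $0$ if $x_0=1$ and $x$ satisfies $K$. Otherwise, it is $|x_{I_K}|$. Since the all-zero assignment satisfies every clause, we obtain two properties.

- **(a)** The function $c$ vanishes at the origin and at $(1,v)$ for every solution $v$ of $\psi$.
- **(b)** If $c$ vanishes at a vertex $x$ of $Q$, then $(x_1,\dots,x_q)$ is a solution of $\psi$.

By concavity, $c\ge0$ on $Q$. A nonnegative concave function that vanishes at a relative interior point of a face vanishes on the whole face. Thus, the zero set of $c$ in $Q$ is a union of faces.

*Restricting to the two cubes.* Let $\omega(t)=2\sigma(t)-\sigma(t-1)$, so that $\omega\ge\sigma$, and define
$$p(x)=\sum_{i=0}^q\sigma(x_i)-\sigma\Big(\sum_{i=0}^q x_i\Big)+\sum_{i=0}^q\big(\omega(x_i-1)+\omega(-\theta-x_i)\big).$$
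The first two terms together equal $\min\big(\sum_i\sigma(x_i),\sum_i\sigma(-x_i)\big)$. The $1$-norm distances from $x$ to $P$ and to $Q$ are
$$\sum_i\big(\sigma(x_i)+\sigma(-\theta-x_i)\big)\quad\text{and}\quad\sum_i\big(\sigma(-x_i)+\sigma(x_i-1)\big).$$
Hence, $p$ vanishes on $P\cup Q$ and is at least the distance to $P\cup Q$ everywhere. By the Lipschitz bound on $c$, the function $f_0=c+14m\,p$ is nonnegative, and its zero set is
$$Z=P\cup\{x\in Q:c(x)=0\}.$$

Finally, put $\ell_*=\ell_{[q],\beta}$. Our network computes
$$f=2d\,\big(f_0-\sigma(\ell_*)\big).$$

*All basins except possibly one are deep.* The convex neurons have the hyperplanes $x_i=-\theta$, $x_i=0$, and $x_i=1$. So the chambers are the products of the intervals $(-\infty,-\theta]$, $[-\theta,0]$, $[0,1]$, and $[1,\infty)$. Every concave neuron has an output weight of absolute value at least $1/\theta$. Every chamber other than $P$ is cut:

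- An unbounded chamber is cut by a neuron with preactivation $x_i-2$ or $-\theta-x_i-1$.
- A bounded chamber other than $P$ and $Q$ is cut by the neuron with preactivation $\sum_ix_i$, which takes the values $1$ and $-\theta$ on it.
- The chamber $Q$ is cut because $\ell_*(1,\beta)=1$ and $\ell_*(0)=-|\beta|\le-1$.

We have $f=0$ on $P$. By Lemma 4.2, the only basin that may fail to be deep is $(0,C)$, where $C$ is the component of $\{f\le0\}$ containing $P$.

*The remaining basin.* Suppose that $0$ and $\beta$ are connected. By (a), some path of edges of $Q$ leads from the origin through $(1,0,\dots,0)$ to $(1,\beta)$ with $c=0$ along it. This path lies in $C$. Since $f(1,\beta)=-2d$, the basin is deep.

Suppose that $0$ and $\beta$ are not connected. Let $Z_0$ be the component of $Z$ containing $P$. It consists of $P$ and of faces of $Q$, and both $Z_0$ and $Z\setminus Z_0$ are closed. Intersecting faces share a vertex, and $P\cap Q=\{0\}$. Thus, every vertex $x$ of $Q$ in $Z_0$ is joined to the origin by edges lying in $Z_0$.

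By (b), $(x_1,\dots,x_q)$ is then a solution connected to $0$. It has Hamming distance at least two from $\beta$, so $\ell_*(x)\le-1$. Since $\ell_*$ is affine and is negative on $P$, it is negative on all of $Z_0$.

The open set $O=\{\ell_*<0\}\setminus(Z\setminus Z_0)$ therefore contains $Z_0$. On $O$ we have $f=2d f_0$, so $O\cap\{f\le0\}=Z_0$. Hence, $Z_0$ is both open and closed in $\{f\le0\}$. It follows that $C=Z_0$, and the basin is flat. ∎

We can now prove our main result. For comparison, the sum in (1) is at most $(es/n)^n$ when $s\ge n$.

**Theorem 4.4.** *For every fixed integer $r\ge1$, it is PSPACE-hard to distinguish*
$$R_5\le4^n\qquad\text{from}\qquad R_5\ge\Big(\frac{s}{4n}\Big)^n$$
*for shallow networks with $s\ge n^r$. In particular, for every $\varepsilon\in(0,1/2)$, $\varepsilon$-REGION-GAP for shallow networks is PSPACE-hard for Definition 5.*

*Proof.* We reduce from the complement of the problem in (F1), which is also PSPACE-complete. Let the network of Lemma 4.3 have $d$ inputs and $s_0$ neurons. Apply Lemma 4.1 with $k=(d+s_0+k_0)^2$ and $T=k^r$. The result is a shallow network of polynomial size with
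$$n=d+k+1,\qquad s=s_0+3kT+1\ge n^r .$$
Both $b\le(s_0+1)^d$ and $T^{d+1}$ are $2^{o(k)}$.

If the solutions are connected, then $b_0=0$ and $R_5\le3^k2^{o(k)}\le4^n$. Otherwise, $b_0=1$. Since $s/(4n)\le(3T+1)/4\le 0.8\,T$, we then obtain
$$R_5\ge T^k=T^n\,2^{-o(k)}\ge(0.8\,T)^n\ge\Big(\frac s{4n}\Big)^n .$$
For the last statement, choose $r\ge2/\varepsilon$, so that $4n\le s^\varepsilon$. ∎

All numerators and denominators in this reduction are polynomially bounded. The theorem therefore also holds with unary encoding.

**Corollary 4.5.** *Counting the closed connected regions of a shallow network is not in #P unless PSPACE = AM. In that case, the polynomial hierarchy collapses to its second level.*

*Proof.* For every #P function, distinguishing values at least $K$ from values at most $K/2$ is in promise-AM, by the protocol of Goldwasser and Sipser [8]. The claim follows from Theorem 4.4 and $\mathrm{AM}\subseteq\Pi_2^p$. ∎

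### 4.3 Hardness in low dimension

Lemmas 4.1 and 4.2 also give a lower bound in terms of the input dimension.

**Theorem 4.6.** *For every $\varepsilon\in(0,1/2)$, $\varepsilon$-REGION-GAP for shallow networks and Definition 5 is W[1]-hard with respect to $n$. Under ETH, it cannot be solved in time $\chi(n)\langle N\rangle^{o(n)}$ for any computable $\chi$.*

*Proof.* We reduce from (F3). Let the vertex set be $\{0,\dots,V-1\}$, let $2\le d\le V$, and set $L=V+2$. Let $\overline E$ be the set of ordered pairs of equal or nonadjacent vertices. Define
$$\begin{aligned}
f(x)={}&\sum_{i=1}^d\Big(-\sigma(x_i+1)+\sum_{v=0}^{V-1}\big(\sigma(x_i-Lv)+\sigma(x_i-Lv-1)-\sigma(x_i-Lv-2)\big)\Big)\\
&-\sum_{i<j}\ \sum_{(v,w)\in\overline E}\sigma\big(x_i+Vx_j-L(v+Vw)-1\big).
\end{aligned}$$
The concave neurons in the first line cut all chambers except the cubes $B=\prod_i[Lv_i,Lv_i+1]$. On such a cube, $x_i+Vx_j$ ranges over $L(v_i+Vv_j)+[0,V+1]$. Thus, $B$ is cut whenever $(v_i,v_j)\in\overline E$ for some $i<j$.

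Otherwise, $v_1,\dots,v_d$ form a clique, and no concave neuron has a preactivation that vanishes on $B$. Then $f$ agrees with a single piece $g$ on $B$. Near $B$, the difference $f-g$ is the $1$-norm distance to $B$, so $(g,B)$ is a flat basin. By Lemma 4.2, all basins are flat or deep, and a flat one exists exactly if the graph has a $d$-clique.

Let $r=\lceil4/\varepsilon\rceil$, and let $S$ be the number of neurons of $f$ plus one. We have $S\ge d$, and by adding isolated vertices we may assume $S\ge20r$. Apply Lemma 4.1 with $k=rd$ and $T=S^r$. Then
$$k\le n\le(r+2)d,\qquad S^r\le s\le S^{r+2}.$$
If there is a $d$-clique, then
$$R_5\ge S^{r^2d}\ge s^{nr^2/(r+2)^2}\ge s^{(1-\varepsilon)n}.$$
If there is none, then
$$R_5\le20kS^r3^kS^d\le S^{4k}\le s^{\varepsilon n}.$$
The network has polynomial size and $n=O(d)$, which proves both claims. ∎

## 5 Counting regions: affine regions

For Definition 6, connectivity plays no role, and we have to control how many different pieces occur.

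### 5.1 Hardness of approximate counting

**Proof idea.** We use a few variables $x$ that encode an assignment and many further variables $y_1,\dots,y_k$. In each $y_i$, we add $r$ oscillating functions with small supports, and $x$ determines where these supports lie. Each function contributes one base-$k$ digit of the slope. If the supports coincide, all $k^r$ combinations of digits occur. If they are disjoint, only $O(k)$ slopes occur.

The following lemma ensures that a solution aligns all supports, while for an unsatisfiable formula no real vector $x$ makes many of them overlap. We say that two sets $\mathcal L,\mathcal L'$ of affine functions *collide at $x$* if $|\lambda(x)-\lambda'(x)|<2$ for some $\lambda\in\mathcal L$ and $\lambda'\in\mathcal L'$.

**Lemma 5.1.** *For every $\delta>0$, there are a constant $q$ and a polynomial-time algorithm that maps a 3-CNF formula $\psi$ to nonempty sets $\mathcal L_1,\dots,\mathcal L_m$ of affine functions on some $\mathbb R^d$ with the following properties.*

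1. *Each set has at most $q$ members. All coefficients, including constant terms, are integers of absolute value at most $q$. Distinct members of one set differ by a nonzero constant in $8\mathbb Z$.*
2. *If $\psi$ is satisfiable, there is an $x^*\in\{0,1\}^d$ at which one member of every set vanishes.*
3. *If $\psi$ is unsatisfiable, then for every $x\in\mathbb R^d$, the sets $\mathcal L_j$ and $\mathcal L_{j'}$ collide at $x$ for at most $\delta m^2$ pairs $(j,j')\in[m]^2$.*

*Proof.* Apply (F2), and let $d$ be the resulting number of variables. A *test* is a pair $(u,S)$ of an affine function and a finite set. A vector $x$ *fails* the test if $u(x)$ has distance at least $1/4$ from $S$.

For each clause, we create four tests. Three of them are $(x_i,\{0,1\})$ for its variables. The fourth is $(u,\{1,2,3\})$, where $u$ is the sum of its literals, each written as $x_i$ or $1-x_i$. Round $x\in\mathbb R^d$ to a nearest point of $\{0,1\}^d$. If the rounded point violates a clause and $x$ passes its first three tests, then $u(x)<3/4$, so $x$ fails the fourth. Hence, if $\psi$ is unsatisfiable, every $x$ fails at least a $\gamma/4$-fraction of the tests.

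Choose constants $t$ and $A$ with $(1-\gamma/4)^t+2\cdot9^t/A\le\delta$. An index $j$ consists of a sequence of tests $(u_1,S_1),\dots,(u_t,S_t)$ and of multipliers $c_1,\dots,c_t\in[A]$. Its set is
$$\mathcal L_j=\Big\{8\sum_{a=1}^tc_a(u_a-z_a)\;:\;z_1\in S_1,\dots,z_t\in S_t\Big\}.$$
There are polynomially many indices, and Properties 1 and 2 hold by construction.

For Property 3, fix $x$ and choose $j,j'$ independently and uniformly. With probability at least $1-(1-\gamma/4)^t$, the vector $x$ fails some test of $j$. Let $a$ be the first such position, and condition on everything except the multiplier $c_a$ of $j$. There are at most $9^t$ choices of the target values $z$ for $j$ and $j'$. For each choice, $\lambda(x)-\lambda'(x)$ is affine in $c_a$, with slope of absolute value at least $2$. It therefore lies in $(-2,2)$ for at most two values of $c_a$. So the collision probability is at most $\delta$. ∎

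**Theorem 5.2.** *For every $\varepsilon\in(0,1/2)$, $\varepsilon$-REGION-GAP for shallow networks is NP-hard for Definition 6.*

*Proof.* Let $r=\lceil4/\varepsilon\rceil$, and apply Lemma 5.1 with $\delta=r^{-3}$. Let $k$ be the least multiple of $m^r$ that is at least $\max(d^2,k_0)$, and set $T=k^r$. Choose tuples $(j_{i,0},\dots,j_{i,r-1})$ for $i\in[k]$ such that every element of $[m]^r$ occurs equally often.

Write each $t\in\{0,\dots,T-1\}$ in base $k$ as $t=\sum_{a=0}^{r-1}t_ak^a$. Let $\varphi_a$ be the continuous function that vanishes outside $[0,1]$, is symmetric about $1/2$, and has slope $t_ak^a$ on
$$J_t=\Big[\frac t{2T},\frac{t+1}{2T}\Big].$$
It has at most $2T+1$ breakpoints, and $\varphi_0$ has at least $T$. Our network computes
$$f(x,y)=\sum_{i=1}^k\ \sum_{a=0}^{r-1}\ \sum_{\lambda\in\mathcal L_{j_{i,a}}}\varphi_a\big(y_i-\lambda(x)\big).$$
It has $n=d+k=(1+o(1))k$ inputs, and $k^{r+1}\le s\le3qr\,k^{r+1}$. Since $\varepsilon(r+1)\ge4$, this gives
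$$k^{3k}\le s^{\varepsilon n}\qquad\text{and}\qquad s^{(1-\varepsilon)n}\le k^{rk}. \tag{2}$$

Suppose that $\psi$ is satisfiable. For arbitrary $t^{(1)},\dots,t^{(k)}\in\{0,\dots,T-1\}$, let $y_i$ be the midpoint of $J_{t^{(i)}}$. At $x^*$, exactly one member of each set vanishes, and the others have absolute value at least $8$. So $f$ is affine near $(x^*,y)$, and its slope in $y_i$ is $t^{(i)}$. This gives $R_6\ge T^k=k^{rk}$.

Suppose that $\psi$ is unsatisfiable. Every piece of $f$ is realized near a point $(x,y)$ at which no preactivation vanishes. Near this point, each summand has the form
$$e\,k^a\,(y_i-\lambda(x))+c,$$
where $e$ is an integer with $|e|<k$, and $c$ is a multiple of $1/(2T)$ with $|c|\le2T$. The constant term and the $x$-coefficients of the piece are thus multiples of $1/(2T)$ of absolute value $k^{O(1)}$. Together, they can take only $k^{O(d)}=k^{o(k)}$ values.

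The coefficient of $y_i$ is $\sum_ae_{i,a}k^a$ with integers $|e_{i,a}|<k$. Here $e_{i,a}\neq0$ requires $0<y_i-\lambda(x)<1$ for some $\lambda\in\mathcal L_{j_{i,a}}$, which is then unique. If two of $e_{i,0},\dots,e_{i,r-1}$ are nonzero, the corresponding sets collide at $x$. By Property 3, this happens for at most $r^2\delta k$ indices $i$.

Consequently, at most $k+r^3\delta k=2k$ of the numbers $e_{i,a}$ are nonzero. There are at most $2^{rk}(2k)^{2k}$ such arrays, so
$$R_6\le k^{o(k)}\,2^{rk}(2k)^{2k}\le k^{3k}.$$
The theorem follows from (2). ∎

### 5.2 Exact counting

**Theorem 5.3.** *Counting affine regions is in SpanP. Conversely, for every function $\Psi\in\mathrm{SpanP}$, one can map an input $w$ in polynomial time to shallow networks $N,N'$ with*
$$\Psi(w)=3R_6(N)-R_6(N').$$

*Proof.* Given an activation pattern, one can test in polynomial time whether its region is proper and compute its piece [21, Section 6.1]. Guessing a pattern, performing this test, and printing the piece in lowest terms shows membership in SpanP.

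By (F4), we may assume that $\Psi(w)$ counts the vectors $u\in\{0,1\}^p$ that extend to a solution of a 3-CNF formula with $d$ variables and $m$ clauses. We call these vectors *extendable*. Set
$$H=2^p,\qquad\Delta=d+m+1,\qquad M=2H(\Delta+1),\qquad \rho_h(t)=\min(h,M\sigma(t)).$$
We use inputs $x_0,\dots,x_d$ and represent the literals of variable $i$ by $x_i$ and $8-x_i$. Consider the following $\Delta$ *checks*, each with values in $[0,H]$:

- $\rho_H(\min(x_0,1-x_0))$;
- $\rho_H(1-x_i)+\rho_H(x_i-7)$ for each $i\in[d]$;
- $\rho_H(\Lambda_K(x)-x_0-3)$ for each clause $K$, where $\Lambda_K$ is the sum of its literals.

Let $f$ be the sum of all checks and of the *counter* $\sum_{i=1}^p\rho_{2^{i-1}}(x_i-4)$. Each term is a univariate CPWL function of an affine form, so $f$ is computed by a shallow network $N$ of polynomial size. Write $\nu(u)=\sum_i2^{i-1}u_i$.

We claim that $g$ and $g+H\Delta$ are both pieces of $f$ if and only if $g$ is the constant $\nu(u)$ for an extendable $u$.

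Let $v$ be a solution extending $u$. Near the point with $x_0=1/2$ and $x_i=8v_i$, we have $f=H\Delta+\nu(u)$. Near the point with $x_0=24$ and $x_i=2+4v_i$, we have $f=\nu(u)$. This proves one direction.

For the other direction, every nonconstant piece of a check or counter term has a constant term divisible by $M$. Modulo $M$, the constant term of a piece of $f$ is therefore $Hj+c$. Here $j$ is the number of checks that are locally equal to $H$, and $0\le c<H$. This residue is less than $M/2$, so adding $H\Delta$ to it causes no wraparound.

If $g$ and $g+H\Delta$ are both pieces, the residue of the latter is thus at least $H\Delta$. So $g+H\Delta$ is realized on an open set where all checks equal $H$. On this set, $x_0>0$, every literal is less than $1$ or greater than $7$, and $\Lambda_K>3$ for every clause. Setting $v_i=1$ exactly when $x_i>7$ therefore gives a solution. The counter is locally constant with value $\nu(v_1,\dots,v_p)$, which proves the claim.

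Let $N'$ compute $f(x)+\min(H\Delta,\sigma(y))$, where $y$ is a new input. Its pieces are $g$, $g+y$, and $g+H\Delta$ for the pieces $g$ of $f$. By the claim, exactly $\Psi(w)$ functions occur twice in this list, and all others occur once. ∎

The characteristic function of every NP language is in SpanP. Hence, if counting affine regions of shallow networks is in #P, then NP ⊆ SPP. This inclusion is open. It is a weaker obstacle than the collapse in Corollary 4.5, since it would follow from strong derandomization assumptions [14].

## 6 Counting regions: bounded domains

The preceding reductions rely on exact coincidences between pieces. On a bounded domain, no coincidences are needed, because the assignment $x$ can move hyperplanes out of the range of a variable $y_i$.

When restricted to $[0,1]^n$, each of the six counts is at least the number of pieces realized on open subsets of the cube. It is at most the number of activation patterns that occur in the cube. The following theorem therefore covers all six definitions.

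**Theorem 6.1.** *For every $\varepsilon\in(0,1/2)$, there is a polynomial-time map from 3-CNF formulas $\psi$ to shallow networks with all output weights equal to $1$ such that the following hold.*

1. *If $\psi$ is satisfiable, at least $s^{(1-\varepsilon)n}$ pieces are realized on open subsets of $[0,1]^n$.*
2. *If $\psi$ is unsatisfiable, at most $s^{\varepsilon n}$ activation patterns occur in $[0,1]^n$.*

*Both statements remain true if every weight and bias is changed by at most $1/(10s)$.*

*Proof.* Let $r=\lceil4/\varepsilon\rceil$, and apply Lemma 5.1 with $\delta=r^{-2}$. Let $k$ be the least multiple of $m$ that is at least $\max(d^2,k_0)$, and set $T=k^r$. Let $j_1,\dots,j_k$ contain every element of $[m]$ equally often, and define
$$f(x,y)=\sum_{i=1}^k\ \sum_{\lambda\in\mathcal L_{j_i}}\ \sum_{t=1}^T\sigma\Big(y_i-\lambda(x)-\frac t{T+1}\Big).$$
We have $n=d+k$ and $kT\le s\le qkT$, so (2) holds again. On the cube, a permitted perturbation changes each preactivation by at most
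$$\frac{n+1}{10s}\le\frac1{5T}<\frac1{2(T+1)}. \tag{3}$$

Suppose that $\psi$ is satisfiable. Consider the $(T+1)^k$ points $(x^*,y)$ in which each $y_i$ has the form $(t+\tfrac12)/(T+1)$ with $t\in\{0,\dots,T\}$. They have distinct activation patterns, and all preactivations there have absolute value at least $1/(2(T+1))$. By (3), these patterns survive the perturbation and occur on open subsets of the cube.

They also give distinct pieces, by the convexity argument used in [21, Section 4]. The output weights $a_i$ remain positive. At a point with no vanishing preactivation, the active set is therefore the unique set $I$ maximizing $\sum_{i\in I}a_i\ell_i$. So there are at least $k^{rk}$ pieces.

Suppose that $\psi$ is unsatisfiable. Classify the vectors $x$ by recording, for every $\lambda\in\bigcup_j\mathcal L_j$, whether $\lambda(x)\le-1$, $|\lambda(x)|<1$, or $\lambda(x)\ge1$. Applying (1) to the functions $1\pm\lambda$ shows that there are at most $(2qm+1)^d=k^{o(k)}$ classes.

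Fix a class. Call $j$ *live* if $|\lambda(x)|<1$ for some $\lambda\in\mathcal L_j$, which is then unique. The sets of any two live indices collide, so at most $\sqrt\delta\,m=m/r$ indices are live.

By (3), neurons with $\lambda(x)\ge1$ are inactive for all $y\in[0,1]^k$, and neurons with $\lambda(x)\le-1$ are active. The remaining neurons form at most $k/r$ groups of size $T$, one for each $i$ with $j_i$ live. Within a group, the preactivations decrease with $t$, again by (3), so at most $T+1$ patterns occur. The total number of patterns is at most
$$k^{o(k)}(T+1)^{k/r}\le k^{2k}.$$
The theorem follows from (2). ∎

**Corollary 6.2.** *For every $\varepsilon\in(0,1/2)$, $\varepsilon$-REGION-GAP on $\mathbb R^n$ for networks with two hidden layers is NP-hard for all six definitions.*

*Proof.* Precede the unperturbed network above by a layer that applies $t\mapsto\sigma(t)-\sigma(t-1)$ to each input. This layer maps $\mathbb R^n$ onto the cube, fixes the cube pointwise, and has $3^n$ activation patterns. It adds $2n$ neurons, which preserves (2). If $\psi$ is satisfiable, then $R_6\ge k^{rk}$. Otherwise, $R_1\le3^nk^{2k}\le k^{3k}$. ∎

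## 7 Counting closed connected regions using polynomial space

We finish with an upper bound that matches Theorem 4.4.

**Theorem 7.1.** *The number of closed connected regions of a ReLU network of any depth can be computed in polynomial space. Computing it is thus PSPACE-complete under polynomial-time Turing reductions, already for shallow networks.*

*Proof.* For $a\in\{0,1\}^s$, replace the ReLU of neuron $i$ by the identity if $a_i=1$, and by zero otherwise. Let $f^a$ be the resulting affine output. Let $P_a$ be the polyhedron on which the resulting preactivations are nonnegative for $a_i=1$ and nonpositive for $a_i=0$. Both can be computed in polynomial time [21, Section 6.1].

The sets $P_a$ cover $\mathbb R^n$, and induction over the layers shows that $f_N=f^a$ on $P_a$. For a piece $g$, the set $\{f_N=g\}$ is therefore the union of the closed polyhedra $P_a\cap\{f^a=g\}$. Its components correspond to those of the intersection graph $\Gamma_g$ of the nonempty ones. Adjacency in $\Gamma_g$ is decided by linear programming. So Savitch's algorithm [2] decides connectivity in $\Gamma_g$ in polynomial space.

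Call two patterns $a,a'$ of proper activation regions equivalent if $f^a=f^{a'}$ and they are connected in $\Gamma_{f^a}$. The equivalence classes correspond bijectively to the closed connected regions. We iterate over all such patterns and count those that are not equivalent to a lexicographically smaller one. This takes polynomial space. Hardness follows from Theorem 4.4. ∎

## 8 Conclusion

We showed that one hidden layer already rules out any polynomial-time estimate of the number of closed connected or affine regions that improves on the trivial exponent, under standard complexity assumptions. On the unit cube, the same holds for every common definition. The choice of definition also affects the complexity class. For shallow networks, $R_4$ is in #P and $R_6$ is in SpanP, while the number $R_5$ between them is PSPACE-hard even to approximate.

Our reductions say nothing about approximating Definitions 1–4 for shallow networks on all of $\mathbb R^n$, where one counts sign patterns of a hyperplane arrangement. For affine regions, it would be interesting to know whether membership in #P has consequences beyond NP ⊆ SPP. Finally, the reduction in Section 4.2 uses one input per Boolean variable. Can it be compressed to show that estimating $R_5$ for shallow networks is hard for every level of the W-hierarchy with respect to the input dimension?
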